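\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}

\begin{document}

\title{From Geodesic Averages to an $\widetilde O(n/N)$ Rate for\\ Diffusion Models over Riemannian Manifolds}
\author{Claude}
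\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a closed Riemannian manifold of dimension $n$, a diffusion model generates a sample by repeating the geodesic step
\begin{align*}
y\ \longmapsto\ \Exp_y\big(\ell^2\,\wh s(y)+\ell\,\xi\big),
\end{align*}
where $\wh s$ is a learned score and $\xi$ is a Gaussian tangent vector. The known total variation guarantee for $N$ steps decays like $N^{-1/2}$. It carries an unspecified polynomial in the dimension, the inverse early stopping time, the inverse injectivity radius, and bounds on the curvature tensor and two of its derivatives. We prove that on a randomized time grid the discretization error is $\widetilde O(n/N)$, for every data distribution and every closed manifold of nonnegative Ricci curvature. This is the rate known in Euclidean space. If $\Ric\ge-K$ and the time horizon is $T$, the bound grows by at most a factor $(1+KT)^2$. No other geometric quantity enters the discretization error. The proof treats each step as a Greene--Wu convolution and analyzes it one geodesic at a time.
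\end{abstract}

\section{Introduction}

Directions, rotations and torsion angles take values in manifolds, and diffusion models have been adapted to such data \citep{debortoli2022,huang2022}. The data distribution $p_0$ is run through the heat flow to give densities $p_t$, and a vector field $\wh s_t\approx\nabla\log p_t$ is learned. One then starts from the uniform distribution $\pi$ and moves backward in time, from $t+\ell^2$ to $t$, by
\begin{align}
y\ \longmapsto\ \Exp_y\big(\ell^2\,\wh s_{t+\ell^2}(y)+\ell\,\xi\big),\qquad \xi\sim\mathcal N(0,I)\text{ in }T_y\M. \tag{Step}
\end{align}

In $\mathbb R^n$, the error of the corresponding sampler after $N$ steps is $\widetilde O(n/N)$ in total variation \citep{liyan2025}. On manifolds, \citet{xu2026} proved a bound of order $\mathrm{poly}(n,1/\delta)/\sqrt N$, where $\delta$ is the early stopping time. They left it open to make the dependence on $\delta$ polylogarithmic and to extend the analysis of Li and Yan. We therefore ask: \textit{does the geodesic sampler attain the Euclidean rate?} \textbf{(Q1)} The obstacle is that a geodesic step does not simulate Brownian motion exactly, even when the score vanishes.

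We answer \textbf{(Q1)} affirmatively, with each $\ell$ drawn uniformly from an interval. If $\Ric\ge-K$, then the output $Y_0$ satisfies
\begin{align}
\TV\big(\mathrm{Law}(Y_0),p_\delta\big)\ \le\ \TV(p_T,\pi)+C\es+C\,\frac{(n+\log\bar N)(\Lambda+\log\bar N)^2}{\bar N}, \label{eq:intro}
\end{align}
where
\begin{enumerate}
\item the expected number of steps is at most $12\bar N$, and a step costs one score evaluation and one exponential map;
\item $T$ is the time horizon and $\Lambda=1+\log(T/\delta)+KT$;
\item $\es$ is the usual $L^2$ error of the learned score;
\item $C$ is a universal constant, and $p_0$ is arbitrary.
\end{enumerate}
Flat tori, spheres, Grassmannians, compact Lie groups with bi-invariant metrics and their products all have $K=0$. For them, $\widetilde O(n/\varepsilon)$ steps give accuracy $\varepsilon$.

The earlier analysis compares (Step) with the heat kernel in normal coordinates. It therefore needs the injectivity radius and bounds on the full curvature tensor and its derivatives. This raises a second question: \textit{how much of this geometry does the sampler depend on?} \textbf{(Q2)} By \eqref{eq:intro}, a lower Ricci bound suffices. The steps may be far longer than the injectivity radius.

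Our starting point is the treatment of the Greene--Wu (GW) convolution by \citet{wang2021}. They split the convolution into averages along single geodesics, take the radial density to be uniform, and apply the fundamental theorem of calculus on each geodesic. Their gradient estimator is accurate at any injectivity radius for this reason. We observe that (Step) acts on test functions as a tilted GW convolution. The same splitting gives an exact formula for its error, whose leading part sees only \emph{second differences} of the test function along geodesics. The uniform radial density then lets us show that repeated convolution makes these second differences small, even for a test function that is merely measurable. This turns $N^{-1/2}$ into $N^{-1}$.

\subsection*{Related Works}

For Euclidean diffusion models with $L^2$-accurate scores, \citet{chen2023} proved polynomial convergence, \citet{benton2024} obtained $\widetilde O(n/\varepsilon^2)$ steps, and \citet{liyan2025} obtained $\widetilde O(n/\varepsilon)$. Other update rules can reach higher accuracy \citep{chen2026}; our subject is the plain update. On manifolds, \citet{debortoli2022} gave a Wasserstein bound that requires exponentially small steps, smooth positive data and uniformly accurate scores. The closest work is \citet{xu2026}, which we compare with in Section \ref{sec:prev}. Deterministic flow matching samplers on manifolds are analyzed by \citet{guan2026}.

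Geodesic walks are also studied as Markov chains \citep{mangoubi2018,goyal2019,cheng2022,jiang2026}, under bounds on sectional curvature or on the curvature tensor. Invariance of the Liouville measure is a standard way to prove reversibility there. \citet{bharath2025} proved weak order one for Riemannian Langevin schemes with smooth test functions.

The GW convolution is due to \citet{greene1973}. Several other devices below are also borrowed. Controlling Hessians along most geodesics by Bochner's formula and Liouville's theorem goes back to \citet{colding1996}. Testing against a resolvent is familiar from hypocoercivity \citep{dolbeault2015}. Random flight times are used against resonance in Hamiltonian Monte Carlo \citep{bourabee2017}. Propagating a measurable test function follows \citet{bally1996}, and time-weighted energy estimates for rough data follow \citet{luskin1982}.

\section{Preliminaries and Conventions}

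\subsection*{Preliminaries for the Geodesic Flow and the Heat Flow}

Throughout, $\M$ is a smooth, connected, compact $n$-dimensional Riemannian manifold without boundary, with $\Ric\ge-K$ for some $K\ge0$. Densities and integrals on $\M$ refer to the normalized volume $\pi$. The geodesic flow on $T\M$ is $\Gamma_a$, and its generator is $X$. Thus $X\phi=\ip{\nabla\phi}{v}$ and $X^2\phi=\Hess\phi(v,v)$ for a function $\phi$ on $\M$.

Let $P_t=\exp(t\Delta/2)$. For a probability measure $p_0$ and $t>0$, the density $p_t$ of $p_0P_t$ is smooth and positive. We write
\begin{align*}
s_t=\nabla\log p_t,\qquad H_t=\Hess\log p_t,\qquad q_t=\frac{\Delta p_t}{p_t}=\tr H_t+|s_t|^2,\qquad b(t)=\frac{t}{1+Kt}.
\end{align*}
Note that $\partial_t\log p_t=q_t/2$, $0\le b'\le1$ and $Kb\le1$. We use four classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item (Liouville) $\Gamma_a$ preserves $|v|$ and the measure $\pi(dx)\,dv$ on $T\M$.
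\item (Bochner) $\frac12\Delta|\nabla\phi|^2=|\Hess\phi|^2+\ip{\nabla\phi}{\nabla\Delta\phi}+\Ric(\nabla\phi,\nabla\phi)$.
\item \citep[Chapter 3]{bgl2014} $|\nabla P_tf|\le e^{Kt/2}P_t|\nabla f|$ for smooth $f$.
\item \citep{liyau1986} $|s_t|^2\le2q_t+4n/b(t)$ everywhere. This is the Li--Yau inequality with parameter $\alpha=2$, written for the generator $\Delta/2$.
\end{enumerate}

We need (F2) in integrated form. Let $\omega$ be a smooth positive density, $z=\nabla\log\omega$ and $\cL=\Delta+\ip{z}{\nabla\,\cdot\,}$. Integrating (F2) against $\omega$ gives, with norms in $L^2(\omega)$,
\begin{align*}
\|\Hess\phi\|^2=\int\big(\cL\phi\,\Delta\phi-\Hess\phi(z,\nabla\phi)-\Ric(\nabla\phi,\nabla\phi)\big)\,\omega .
\end{align*}
Since $\Delta\phi=\cL\phi-\ip z{\nabla\phi}$, Young's inequality yields
\begin{align}
\|\Delta\phi\|^2+\|\Hess\phi\|^2\ \lesssim\ \|\cL\phi\|^2+\int(|z|^2+K)|\nabla\phi|^2\,\omega. \label{eq:bochner}
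\end{align}

\subsection*{Notations and Conventions}

\begin{itemize}[leftmargin=*]
\item The symbols $C$ and $\lesssim$ refer to universal constants. Tensors carry the Hilbert--Schmidt norm, $\TV$ takes values in $[0,1]$, and all functions are measurable.
\item $\gamma$ is the standard Gaussian density on a tangent space, and $\E_v$ is expectation under it at a fixed base point. The norm of $L^2(p_t)$ is $\|\cdot\|_t$.
\item We fix $0<\delta<T$ and a step parameter $\eta\in(0,1)$, and set
\begin{align*}
\Lambda=1+\log(T/\delta)+KT,\qquad L=\log(1/\eta),\qquad\kappa=\eta\,(n+L).
\end{align*}
In particular $\int_\delta^{2T}dt/b(t)\le2\Lambda$.
\item We assume throughout that, for a sufficiently small universal constant $c_0$,
\begin{align}
\kappa\,(\Lambda+L)\le c_0. \label{eq:small}
\end{align}
\end{itemize}

\section{The Greene--Wu Convolution with a Random Width}\label{sec:gw}

We study the convolution in a weighted $L^2$ space. The weight will later be a regularized version of $p_t$.

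\begin{definition}\label{def:slow}
Let $h>0$ and $\mu=\sqrt h$. A smooth positive probability density $\omega$ is \emph{slowly varying at scale $h$} if $h(|\nabla\log\omega|^2+K)\le C_0\kappa$ everywhere. Here $C_0$ is the universal constant produced by Lemma \ref{lem:weight}, whose proof does not use this section.
\end{definition}

Fix such a weight, let $z$ and $\cL$ be as above, and put $m(dx,dv)=\omega(x)\gamma(v)\,\pi(dx)\,dv$. Norms without a subscript are those of $L^2(m)$, which contains $L^2(\omega)$, and $(\cdot,\cdot)$ is the inner product. We write $\E_a$ for the average over $a\in[0,\mu]$.

\begin{definition}
For a bounded function $g$ on $\M$ and $a\in\mathbb R$, let
\begin{align*}
g_a(x,v)=g(\Exp_x(av)),\qquad \G_ag=\E_v\,g_a .
\end{align*}
The sizes of the first and second differences of $g$ along geodesics are
\begin{align*}
D_1(g)=\sup_{|a|\le\mu}\|g_a-g_0\|,\qquad D_2(g)=\sup_{|a|\le\mu}\|g_a-2g_0+g_{-a}\| .
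\end{align*}
\end{definition}

\begin{remark}
$\G_a$ is the GW convolution with a Gaussian kernel of width $a$. Its average $\E_a\G_ag=\E_v\big[\frac1{2\mu}\int_{-\mu}^\mu g_a\,da\big]$ has the two-stage form of \citet{wang2021}, with a Gaussian direction in place of a spherical one.
\end{remark}

\subsection{First Order Properties of the Convolution}

Let $r_c(x,v)=\omega(\Exp_x(cv))/\omega(x)$. By (F1),
\begin{align}
\int F\circ\Gamma_c\,dm=\int F\,r_{-c}\,dm. \label{eq:shift}
\end{align}
We first show that sliding along geodesics barely changes $m$.

\begin{proposition}\label{prop:shift}
If $|c|\le2\mu$ and $F:T\M\to[-4,4]$, then
\begin{align*}
\|(r_c-1)F\|\lesssim\sqrt{\kappa L}\,\|F\|+\eta^2,\qquad
\|F\circ\Gamma_c\|^2\le\|F\|^2+C\big(\sqrt{\kappa L}\,\|F\|^2+\eta^2\|F\|\big).
\end{align*}
In particular, $\|r_cF\|$ and $\|F\circ\Gamma_c\|$ are both $\lesssim\|F\|+\eta^2$.
\end{proposition}

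\begin{proof}
Let $Z=\ip zv$, so that $\log r_c=\int_0^cZ\circ\Gamma_{c'}\,dc'$. Given $x$, the variable $cZ$ is a centered Gaussian of variance at most $4C_0\kappa$. The number $S=\sup_{|c|\le2\mu}\|r_c\|$ is finite by compactness. For real $j$, Jensen's inequality, \eqref{eq:shift} and Cauchy--Schwarz give
\begin{align*}
\int r_c^{\,j}\,dm\le\frac1c\int_0^c\!\!\int e^{jcZ}\,r_{-c'}\,dm\,dc'\le S\exp(4C_0\kappa j^2).
\end{align*}
Taking $j=2$ shows $S\le\exp(16C_0\kappa)\lesssim1$. Hence $\int r_c^4\,dm\lesssim1$, and by Chernoff's bound $|\log r_c|\le\sqrt{128C_0\kappa L}\le1$ outside a set of measure $O(\eta^8)$. Applying Cauchy--Schwarz on that set proves the first claim. The second follows because $\|F\circ\Gamma_c\|^2-\|F\|^2=\int F^2(r_{-c}-1)\,dm$.
\end{proof}

The next proposition is the reason for randomizing the width. The variance at a \emph{random} width controls first differences at \emph{every} width.

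\begin{proposition}\label{prop:var}
For $g:\M\to[-1,1]$ we have $D_1(g)^2\lesssim\E_a\|g_a-\G_ag\|^2+\eta^4$.
\end{proposition}

\begin{proof}
The reflection $v\mapsto-v$ preserves $m$. So $d(c)=\|g_c-g_0\|$ is even in $c$, and $\|g_a-g_{-a}\|\le2\|g_a-\G_ag\|$. Since $g_{2a}-g_0=(g_a-g_{-a})\circ\Gamma_a$, Proposition \ref{prop:shift} gives
\begin{align*}
d(2a)\lesssim\|g_a-\G_ag\|+\eta^2,\qquad a\in[0,\mu].
\end{align*}
For $c\in[0,\mu]$ and $c'\in[\mu,2\mu]$ we have $g_c-g_0=(g_{c'}-g_0)-(g_{c'-c}-g_0)\circ\Gamma_c$. Thus $d(c)^2\lesssim d(c')^2+d(c'-c)^2+\eta^4$. Averaging over $c'$ gives $d(c)^2\lesssim\E_a\,d(2a)^2+\eta^4$, and the claim follows.
\end{proof}

\subsection{Second Order Properties of the Convolution}

For a constant $A\ge1$, we measure the roughness of $g$ by the Peetre-type functional
\begin{align}
\J(g)=\min_{\phi\in H^1(\M)}\ \|g-\phi\|^2+Ah\|\nabla\phi\|^2 . \label{eq:J}
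\end{align}
We call the minimizer $\phi$ the \emph{smooth part} of $g$, and $\psi=g-\phi$ the \emph{rough part}. The next theorem says that the rough part controls second differences, and that convolution pulls $g$ toward its smooth part.

\begin{theorem}\label{thm:second}
There is a universal $A\ge1$ such that, for every $g:\M\to[0,1]$,
\begin{enumerate}[label=(\alph*)]
\item $\J(g)\lesssim D_1(g)^2$;
\item $D_2(g)\lesssim\|\psi\|+\sqrt\kappa\,D_1(g)+\eta^2$;
\item $\E_a\|\G_ag-\phi\|^2\le\big(1-\frac1{6A}\big)\|\psi\|^2+C\big(\kappa D_1(g)^2+\eta^4\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Since $r_c$ is bounded, all the quantities are continuous in $g\in L^2(\omega)$. We may therefore take $g$ smooth. Constants in this proof do not depend on $A$, which is fixed at the end.

The minimizer is smooth and solves $\psi=-Ah\cL\phi$. By the maximum principle, $0\le\phi\le1$ and $|\psi|\le1$. Integration by parts gives $\J(g)=(g,\psi)$. Put
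\begin{align*}
B=h\|X^2\phi\|,\qquad Y=\sqrt{\kappa h}\,\|\nabla\phi\|\le\sqrt{\kappa\J(g)} .
\end{align*}
We have $\E_v(X^2\phi)^2=(\Delta\phi)^2+2|\Hess\phi|^2$. So \eqref{eq:bochner} and Definition \ref{def:slow} give
\begin{align}
B\lesssim\|\psi\|/A+Y,\qquad\|h\Delta\phi+\psi/A\|\lesssim Y. \label{eq:B}
\end{align}

\emph{Part (a).} Let $I(c)=(g_c-g_0,X\phi)$ and $\Theta=X^2\phi+\ip zv X\phi$. Then $\E_v\Theta=\cL\phi$ and $h\|\Theta\|\lesssim B+Y$. Since $\partial_cg_c=Xg_c$, integration by parts along the flow gives
\begin{align*}
I'(c)=-(g_c,\Theta)=\frac{\J(g)}{Ah}-(g_c-g_0,\Theta).
\end{align*}
Integrating over $[0,\mu]$ and multiplying by $\mu$, we get
\begin{align*}
\J(g)/A\le D_1(g)\big(\mu\|\nabla\phi\|+h\|\Theta\|\big)\lesssim D_1(g)\sqrt{\J(g)} .
\end{align*}
Hence $\J(g)\lesssim A^2D_1(g)^2$, and so $Y\lesssim A\sqrt\kappa\,D_1(g)$.

\emph{Part (b).} For $a\in[0,\mu]$, Taylor's formula on each geodesic reads
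\begin{align*}
T_a:=\phi_a-\phi_0-aX\phi=\int_0^a(a-c)\,(X^2\phi)\circ\Gamma_c\,dc .
\end{align*}
By \eqref{eq:shift}, every $F:T\M\to[-4,4]$ satisfies
\begin{align}
(F,T_a)=\int_0^a(a-c)\,\big(r_{-c}\cdot F\circ\Gamma_{-c},\,X^2\phi\big)\,dc. \label{eq:taylor}
\end{align}
Proposition \ref{prop:shift} then gives $|(F,T_a)|\lesssim B(\|F\|+\eta^2)$. For $F=\G_a\phi-\phi=\E_vT_a$ we have $(F,T_a)=\|F\|^2$. For $F=\phi_a-2\phi_0+\phi_{-a}$, which is twice the even part of $T_a$ in $v$, we have $(F,T_a)=\|F\|^2/2$. Therefore
\begin{align}
\|\G_a\phi-\phi\|+D_2(\phi)\lesssim B':=B+\eta^2. \label{eq:smoothpart}
\end{align}
Also $D_2(\psi)\lesssim\|\psi\|+\eta^2$ by Proposition \ref{prop:shift}. Together with \eqref{eq:B}, this proves (b) once $A$ is fixed.

\emph{Part (c).} Write $F_a=\G_a\phi-\phi$, so that
\begin{align}
\|\G_ag-\phi\|^2=\|\G_a\psi\|^2+2(\G_a\psi,F_a)+\|F_a\|^2. \label{eq:expand}
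\end{align}
By orthogonality and Proposition \ref{prop:shift}, the first term satisfies
\begin{align*}
\|\G_a\psi\|^2=\|\psi_a\|^2-\|\psi_a-\G_a\psi\|^2\le(1+C\sqrt{\kappa L})\|\psi\|^2+C\eta^2\|\psi\|-\|\psi_a-\G_a\psi\|^2 .
\end{align*}
In the second term, replacing $\G_a\psi$ by $\psi$ costs at most $CB'D_1(\psi)$. Next, $(\psi,F_a)=(\psi_0,T_a)$, and Proposition \ref{prop:shift} gives
\begin{align*}
\|r_{-c}\psi_{-c}-\psi_0\|\le\|r_{-c}(\psi_{-c}-\psi_0)\|+\|(r_{-c}-1)\psi_0\|\lesssim D_1(\psi)+\sqrt{\kappa L}\,\|\psi\|+\eta^2 .
\end{align*}
Insert this in \eqref{eq:taylor}, and use $(\psi_0,X^2\phi)=(\psi,\Delta\phi)$ and \eqref{eq:B}. The result is
\begin{align*}
2(\G_a\psi,F_a)\le-\frac{a^2}{Ah}\|\psi\|^2+CY\|\psi\|+CB'\big(D_1(\psi)+\sqrt{\kappa L}\,\|\psi\|+\eta^2\big).
\end{align*}
Now average \eqref{eq:expand} over $a$, using $\E_aa^2=h/3$ and \eqref{eq:smoothpart}. By Proposition \ref{prop:var} and Young's inequality, the term $CB'D_1(\psi)$ is at most $\E_a\|\psi_a-\G_a\psi\|^2+O(B'^2)$, so the variance terms cancel. With \eqref{eq:B} and Young's inequality again,
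\begin{align*}
\E_a\|\G_ag-\phi\|^2\le\Big(1-\frac1{3A}+\frac C{A^2}+C\sqrt{\kappa L}\Big)\|\psi\|^2+CA^2(Y^2+\eta^4).
\end{align*}
Choose $A$ so that $C/A^2\le1/(12A)$, and then $c_0$ so that $C\sqrt{\kappa L}\le1/(12A)$.
\end{proof}

\section{Diffusion Sampling over Riemannian Manifolds}

The sampler is Algorithm \ref{alg}. Its update is that of \citet{debortoli2022}, and only the time grid is new. The grid is drawn afresh for each sample, so $\mathrm{Law}(Y_0)$ includes its randomness.

\begin{algorithm}[h]
\caption{Geodesic sampler on a random grid}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} score estimate $\wh s$; times $0<\delta<T$; step parameter $\eta$.
\STATE \textbf{Grid:} Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. Set $t_0=\delta$ and
\[h_k=\eta\,b(t_k),\qquad\ell_k=U_k\sqrt{h_k},\qquad t_{k+1}=t_k+\ell_k^2,\qquad N=\min\{k:t_k\ge T\}.\]
\STATE Draw $Y_N\sim\pi$.
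\FOR{$k=N-1,\dots,0$}
\STATE Draw a standard Gaussian $\xi_k\in T_{Y_{k+1}}\M$ and set $Y_k=\Exp_{Y_{k+1}}\big(\ell_k^2\,\wh s_{t_{k+1}}(Y_{k+1})+\ell_k\xi_k\big)$.
\ENDFOR
\STATE \textbf{Output:} $Y_0$.
\end{algorithmic}
\end{algorithm}

The score error is the usual sum over the grid, taken in expectation:
\begin{align*}
\es^2=\E\sum_{k<N}(t_{k+1}-t_k)\,\|\wh s_{t_{k+1}}-s_{t_{k+1}}\|_{t_{k+1}}^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Let $\Ric\ge-K$, let $p_0$ be any probability measure on $\M$, and assume \eqref{eq:small}. Then $\E N\le12\Lambda/\eta$, and
\begin{align*}
\TV\big(\mathrm{Law}(Y_0),p_\delta\big)\le\TV(p_T,\pi)+C\es+C\,\eta\,(n+L)\sqrt{\Lambda+L}.
\end{align*}
\end{theorem}

With $\bar N=\Lambda/\eta$ this implies \eqref{eq:intro}, which is trivial when \eqref{eq:small} fails. In nonnegative Ricci curvature, the only remaining trace of the geometry is the logarithm of the diameter.

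\begin{corollary}\label{cor}
Let $\Ric\ge0$ and $\mathrm{diam}(\M)\le D$. For $\varepsilon\in(0,1/2)$ and $\delta\le D^2$, put $\Lambda_*=\log\frac{2nD^2}{\delta\varepsilon}$. There is a choice of $T$ and $\eta$, depending only on $n,D,\delta,\varepsilon$, such that
\begin{align*}
\E N\lesssim\frac{(n+\Lambda_*)\Lambda_*^2}{\varepsilon},\qquad\TV\big(\mathrm{Law}(Y_0),p_\delta\big)\le2\varepsilon+C\es .
\end{align*}
\end{corollary}

The proof needs four preparations. Proposition \ref{prop:heat} collects estimates for the heat flow, Lemma \ref{lem:weight} builds the weight, Lemma \ref{lem:grid} handles the grid, and Proposition \ref{prop:step} analyzes one step.

\begin{proposition}\label{prop:heat}
For all $t>0$ and $j\ge2$,
\begin{enumerate}[label=(\alph*)]
\item $\|s_t\|_{L^j(p_t)}^2\lesssim(n+j)/b(t)$ and $\|q_t\|_{L^j(p_t)}\lesssim\sqrt{j(n+j)}/b(t)$;
\item $\|H_t\|_t\lesssim n/b(t)$;
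\item $\int_\delta^{2T}\big(b(t)\|H_t\|_t^2+b(t)^2\|\nabla q_t\|_t^2\big)\,dt\lesssim n\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $i=j/(j-1)\in(1,2]$. For smooth $f>0$, put $f_\sigma=P_{t-\sigma}f$. By Cauchy--Schwarz, concavity of $y\mapsto y^{2-i}$, and (F3),
\begin{align*}
\frac d{d\sigma}P_\sigma(f_\sigma^{\,i})=\frac{i(i-1)}2P_\sigma\big(f_\sigma^{\,i-2}|\nabla f_\sigma|^2\big)\ge\frac1{2j}\,\frac{(P_\sigma|\nabla f_\sigma|)^2}{(P_tf)^{2-i}}\ge\frac{e^{-K\sigma}}{2j}\,\frac{|\nabla P_tf|^2}{(P_tf)^{2-i}} .
\end{align*}
Since $\int_0^te^{-K\sigma}d\sigma\ge b(t)$ and $P_tf\le(P_tf^i)^{1/i}$, we obtain
\begin{align}
|\nabla P_tf|\le\sqrt{2j/b(t)}\;(P_t|f|^i)^{1/i}. \label{eq:reverse}
\end{align}
This extends to bounded $f\ge0$ by approximation, and to signed $f$ at the cost of a factor $2$. Now
\begin{align*}
\int fq_t\,p_t=\int(P_{t/2}f)\,\Delta p_{t/2}=-\int\ip{\nabla P_{t/2}f}{s_{t/2}}\,p_{t/2}.
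\end{align*}
Let $M_j=\sup_t\sqrt{b(t)}\,\|s_t\|_{L^j(p_t)}$. By \eqref{eq:reverse}, H\"older's inequality, duality and $b(t/2)\ge b(t)/2$,
\begin{align*}
b(t)\|q_t\|_{L^j(p_t)}\lesssim\sqrt j\,M_j .
\end{align*}
Fact (F4) gives $M_2^2\le4n$, because $\int q_tp_t=0$. It also gives $M_{2j}^2\le4n+C\sqrt j\,M_j$. By induction, $M_j^2\lesssim n+j$ for powers of two, and hence for all $j\ge2$.

(b) Apply \eqref{eq:bochner} with $\omega=p_t$ and $\phi=\log p_t$, so that $\cL\phi=q_t$. Then use (a).

(c) The heat equation and (F2) give the standard dissipation identities
\begin{align*}
\frac d{dt}\|s_t\|_t^2=-\|H_t\|_t^2-\int\Ric(s_t,s_t)\,p_t,\qquad\frac d{dt}\|q_t\|_t^2=-\|\nabla q_t\|_t^2 .
\end{align*}
The second holds because $p_t$ and $q_tp_t$ both solve the heat equation. Multiply the identities by $b$ and $b^2$ respectively, and integrate by parts in $t$. Using $b\|s_t\|_t^2+b^2\|q_t\|_t^2\lesssim n$, $b'\le1$ and $Kb\le1$, both integrals are $\lesssim n+n\int_\delta^{2T}dt/b$.
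\end{proof}

The density $p_t$ need not be slowly varying, since its score can be large far from the data. Averaging over slightly later times repairs this.

\begin{lemma}\label{lem:weight}
There are densities $(\omega_t)_{t>0}$ such that, with $h=\eta b(t)$ and for all $\tau\in[t,t+h]$,
\begin{enumerate}[label=(\alph*)]
\item $\omega_t$ is slowly varying at scale $h$;
\item $\omega_\tau\le(1+C\kappa)\,\omega_t$ and $p_\tau\lesssim\omega_t$ everywhere;
\item $\int F\omega_t\lesssim\int Fp_\tau+\eta^8$ for every $F:\M\to[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda(\sigma)=C_1(n+L)/b(\sigma)$, where $C_1\ge1$ is a universal constant chosen in part (c). The function $\lambda$ is nonincreasing, and $h\lambda(t)=C_1\kappa$. Define
\begin{align*}
\omega_t=\int_t^\infty k_t(\sigma)\,p_\sigma\,d\sigma,\qquad k_t(\sigma)=\lambda(\sigma)\exp\Big(-\int_t^\sigma\lambda\Big).
\end{align*}
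Since $k_t$ integrates to one, $\omega_t$ is a smooth positive probability density.

(a) We have $-k_t'/k_t=\lambda+b'/b\le2\lambda(t)$. Integration by parts gives $\frac12\Delta\omega_t=\int k_t\,\partial_\sigma p_\sigma\,d\sigma\le2\lambda(t)\omega_t$. By Cauchy--Schwarz and (F4),
\begin{align*}
\frac{|\nabla\omega_t|^2}{\omega_t}\le\int_t^\infty k_t(\sigma)|s_\sigma|^2p_\sigma\,d\sigma\le2\Delta\omega_t+\frac{4n}{b(t)}\omega_t\le12\lambda(t)\,\omega_t .
\end{align*}
As $hK\le\eta\le\kappa$, we may take $C_0=12C_1+1$.

(b) The first claim follows from $\partial_t\omega_t=\lambda(t)(\omega_t-p_t)\le\lambda(t)\omega_t$. By (F4), $\partial_\sigma\log p_\sigma\ge-n/b(\sigma)\ge-\lambda(\sigma)$. Inserting this in the definition of $\omega_\tau$ gives $\omega_\tau\ge p_\tau/2$, and the second claim follows.

(c) Let $y(\sigma)=\int Fp_\sigma+\eta^8$ and $j=8L$, so that $y^{-1/j}\le e$. By H\"older's inequality and Proposition \ref{prop:heat}(a), for $C_1$ large enough,
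\begin{align*}
|y'(\sigma)|\le\tfrac12\|q_\sigma\|_{L^j(p_\sigma)}\,y(\sigma)^{1-1/j}\le\tfrac12\lambda(\sigma)y(\sigma).
\end{align*}
Hence $\int F\omega_t\le\int k_t(\sigma)y(\sigma)\,d\sigma\le2y(t)\lesssim y(\tau)$.
\end{proof}

\begin{lemma}\label{lem:grid}
We have $\E N\le12\Lambda/\eta$. For every function $F\ge0$ of time,
\begin{align*}
\E\sum_{k<N}\int_{t_k}^{t_k+h_k}F(\tau)\,d\tau\le6\int_\delta^{2T}F(\tau)\,d\tau .
\end{align*}
\end{lemma}

\begin{proof}
For $k<N$ we have $t_k+h_k\le2T$ and $b(t_{k+1})\le2b(t_k)$. So $\int_{t_k}^{t_{k+1}}dt/b\ge\eta U_k^2/2$, and $\sum_{k<N}U_k^2\le4\Lambda/\eta$. Wald's identity and $\E U_k^2=1/3$ give the first claim.

For the second, fix $\tau$ and let $k_0$ be the first index with $\tau\in[t_k,t_k+h_k]$. Since $h_k$ is nondecreasing, a later interval can contain $\tau$ only if $U_{k_0}^2+\dots+U_{k-1}^2\le1$. The first such sum to exceed $1$ is at most $2$. By Wald's identity, the expected number of intervals containing $\tau$ is at most $6$.
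\end{proof}

\begin{remark}
Since $\E_a[a^2F(t+a^2)]\le\frac12\int_t^{t+h}F$, the lemma gives $\es^2\le3\int_\delta^{2T}\|\wh s_t-s_t\|_t^2\,dt$. So the ordinary score matching loss controls the error on the random grid.
\end{remark}

We turn to a single step. Fix $t$, and use the notation of Section \ref{sec:gw} with $h=\eta b(t)$ and $\omega=\omega_t$. For $a\in[0,\mu]$, write $\tau=t+a^2$ and
\begin{align*}
Q_ag(x)=\E_v\,g\big(\Exp_x(a^2s_\tau(x)+av)\big).
\end{align*}
Define $\wh Q_a$ in the same way with $\wh s_\tau$ in place of $s_\tau$. Set
\begin{align*}
V(g)&=\E_a\int\big(Q_a(g^2)-(Q_ag)^2\big)p_\tau, & \epsilon^2&=\E_a\,a^2\|\wh s_\tau-s_\tau\|_\tau^2,\\
\alpha&=\int_t^{t+h}\|H_\sigma\|_\sigma\,d\sigma, & \beta&=\sqrt h\int_t^{t+h}\|\nabla q_\sigma\|_\sigma\,d\sigma .
\end{align*}

\begin{proposition}\label{prop:step}
For every $g:\M\to[0,1]$, the following hold.
\begin{enumerate}[label=(\alph*)]
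\item For all $a\in[0,\mu]$,
\begin{align*}
\Big|\int(Q_ag)\,p_\tau-\int g\,p_t\Big|\lesssim\alpha\big(D_2(g)+\sqrt\kappa\,D_1(g)+\eta^2\big)+\beta\big(D_1(g)+\eta^2\big).
\end{align*}
\item $D_1(g)^2\lesssim V(g)+\eta^4$.
\item $\E_a\int|\wh Q_ag-Q_ag|\,p_\tau\le\epsilon\sqrt{V(g)}+\epsilon^2$.
\item $\E_a\|\wh Q_ag-\G_ag\|^2\lesssim\kappa D_1(g)^2+\epsilon^2+\eta^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the subscript $\tau$ from $s$, $\wh s$, $H$ and $q$. Call $x$ \emph{good} if $|s(x)|\le e\|s\|_{L^{8L}(p_\tau)}$. By Markov's inequality, the bad points have $p_\tau$-measure at most $\eta^8$. At good points, $a|s|\lesssim\sqrt\kappa$ by Proposition \ref{prop:heat}(a).

Let $\zeta=\exp(a\ip sv-a^2|s|^2/2)$, so that $Q_ag=\E_v[\zeta g_a]$. At good points, Gaussian calculations and \eqref{eq:small} give
\begin{align}
\E_v(\zeta-1)^4\lesssim\kappa^2,\qquad\mathbb P_v(\zeta<1/2)\le e^{-1/(C\kappa)}\le\eta^8. \label{eq:tilt}
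\end{align}

(a) Put $w=v-as(x)$ and $\rho_a(x,v)=p_\tau(x)\gamma(w)$. By (F1),
\begin{align*}
\Phi(a):=\int(Q_ag)\,p_\tau=\iint g_a\,\rho_a\,dv\,d\pi=\iint g_0\cdot(\rho_a\circ\Gamma_{-a})\,dv\,d\pi .
\end{align*}
The last expression can be differentiated in $a$ under the integral sign, because $\M$ is compact, the flow preserves $|v|$, and $\rho_a$ has Gaussian tails. No regularity of $g$ is needed. We obtain $\Phi'(a)=\iint g_aR\,\rho_a\,dv\,d\pi$ with $R=(\partial_a-X)\log\rho_a$.

To compute $R$, use $\partial_\tau s=\nabla q/2$ and the fact that $v$ is parallel along its own geodesic:
\begin{align*}
(\partial_a-X)\log p_\tau&=aq-\ip sv=a\,\tr H-\ip sw,\\
(\partial_a-X)\big(-\tfrac12|w|^2\big)&=\ip{w}{s+a^2\nabla q}-aH(v,w).
\end{align*}
Adding these gives
\begin{align}
R=-a\big(H(w,w)-\tr H\big)+a^2\ip{w}{\nabla q-Hs}. \label{eq:R}
\end{align}
Under $\rho_a$ and given $x$, the vector $w$ is standard Gaussian, so $R$ has conditional mean zero. We may therefore subtract $g_0$, which yields the exact formula
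\begin{align}
\Phi'(a)=\int\E_v\big[(g_a-g_0)\,\zeta R\big]\,p_\tau. \label{eq:exact}
\end{align}

Let $R^\circ=-a(H(v,v)-\tr H)$. This function is even in $v$, and its $L^4(\gamma)$ norm is $\lesssim a|H|$. Moreover,
\begin{align*}
R-R^\circ=2a^2H(s,v)-a^3H(s,s)+a^2\ip{v-as}{\nabla q-Hs}.
\end{align*}
Write $\zeta R-R^\circ=\zeta(R-R^\circ)+(\zeta-1)R^\circ$. At a good point, \eqref{eq:tilt} and H\"older's inequality show that this has $L^2(\gamma)$ norm $\lesssim\sqrt\kappa\,a|H|+a^2|\nabla q|$. Because $R^\circ$ is even,
\begin{align*}
\E_v\big[(g_a-g_0)R^\circ\big]=\tfrac12\E_v\big[(g_a-2g_0+g_{-a})R^\circ\big].
\end{align*}
By Cauchy--Schwarz and $p_\tau\lesssim\omega_t$, the good points contribute to $|\Phi'(a)|$ at most a constant times
\begin{align*}
a\|H\|_\tau\big(D_2(g)+\sqrt\kappa D_1(g)\big)+a^2\|\nabla q\|_\tau D_1(g).
\end{align*}
At a bad point, \eqref{eq:R} gives $\E_v[\zeta|R|]\lesssim a|H|(1+a|s|)+a^2|\nabla q|$. Since $\|1+a|s|\|_{L^4(p_\tau)}\lesssim1$, H\"older's inequality bounds the contribution of the bad points by $C\eta^2(a\|H\|_\tau+a^2\|\nabla q\|_\tau)$. Integrating in $a$, with $d\tau=2a\,da$ and $\Phi(0)=\int gp_t$, proves (a).

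(b) At a good point, \eqref{eq:tilt} gives
\begin{align*}
\E_v(g_a-\G_ag)^2\le\E_v(g_a-Q_ag)^2\le2\E_v\big[\zeta(g_a-Q_ag)^2\big]+\eta^8 .
\end{align*}
The left side is at most $1$ everywhere. So Lemma \ref{lem:weight}(c) gives $\E_a\|g_a-\G_ag\|^2\lesssim V(g)+\eta^8$, and Proposition \ref{prop:var} applies.

(c) Fix $x$, and let $\gamma_1,\gamma_2$ be the densities of $\mathcal N(as,I)$ and $\mathcal N(a\wh s,I)$. Put $\chi=\sqrt{\gamma_2}-\sqrt{\gamma_1}$. Then $\int\chi^2dv\le a^2|\wh s-s|^2/4$ and $\gamma_2-\gamma_1=2\chi\sqrt{\gamma_1}+\chi^2$. Integrating the last identity against $g_a-Q_ag$ gives
\begin{align*}
|\wh Q_ag-Q_ag|\le a|\wh s-s|\big(Q_a(g^2)-(Q_ag)^2\big)^{1/2}+a^2|\wh s-s|^2/4 .
\end{align*}
The claim follows by Cauchy--Schwarz.

(d) Pinsker's inequality gives $|\wh Q_ag-Q_ag|\le a|\wh s-s|/2$. Hence $\E_a\|\wh Q_ag-Q_ag\|^2\lesssim\epsilon^2+\eta^8$ by Lemma \ref{lem:weight}(c). At a good point,
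\begin{align*}
|Q_ag-\G_ag|^2=\big|\E_v[(\zeta-1)(g_a-g_0)]\big|^2\lesssim\kappa\,\E_v(g_a-g_0)^2 .
\end{align*}
The bad points have $\omega_t$-measure $O(\eta^8)$, again by Lemma \ref{lem:weight}(c).
\end{proof}

Formula \eqref{eq:exact} contains neither the curvature tensor nor the Jacobian of the exponential map. Bounding $D_2$ by $2D_1$ in part (a) would lead to an error of order $\sqrt{\kappa\Lambda}$. Theorem \ref{thm:second} removes the square root.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $\E N$ is in Lemma \ref{lem:grid}, and we may assume $\es\le1$. Fix $f:\M\to[0,1]$. Let $u_0=f$ and $u_{k+1}=\wh Q_{\ell_k}u_k$, with the operator taken at $t=t_k$. Then $\E f(Y_0)=\E\int u_N\,d\pi$. The heat flow contracts total variation, so
\begin{align}
\Big|\E f(Y_0)-\int fp_\delta\Big|\le\TV(p_T,\pi)+\mathrm{Err},\qquad\mathrm{Err}:=\Big|\E\int u_Np_{t_N}-\int u_0p_{t_0}\Big|. \label{eq:split}
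\end{align}

Let $\E_k$ denote conditional expectation given $U_0,\dots,U_{k-1}$. These variables determine $t_k$, $u_k$ and the event $\{k<N\}$. Under $\E_k$, the width $\ell_k$ is uniform on $[0,\sqrt{h_k}]$, so $\E_k$ acts as the average $\E_a$.

For $t=t_k$ and $g=u_k$, write $\alpha_k,\beta_k,\epsilon_k,V_k,\J_k$ for the quantities defined above. Also write $d_k=D_1(u_k)$, and let $Z_k=\|\psi\|$ be the norm of the rough part of $u_k$. All sums below run over $k<N$. Telescoping up to $N$ is justified because the terms are bounded and $\E N<\infty$. By Proposition \ref{prop:heat}, Cauchy--Schwarz, Lemma \ref{lem:grid} and \eqref{eq:small},
\begin{align}
\alpha_k\lesssim\kappa,\quad\ \E\sum\alpha_k^2\lesssim\kappa\Lambda,\quad\ \E\sum\beta_k^2\lesssim\kappa^2\Lambda,\quad\ \E\sum\epsilon_k^2=\es^2,\quad\ \E\sum\eta^4\lesssim\eta^2. \label{eq:budget}
\end{align}

\emph{Step 1: first differences.} We have $(\wh Q_ag)^2\le(Q_ag)^2+2|\wh Q_ag-Q_ag|$ and $D_2(g^2)\le2D_1(g^2)\le4D_1(g)$. Apply Proposition \ref{prop:step}(a) to $u_k^2$, and parts (b) and (c) to $u_k$. This gives
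\begin{align*}
\E_k\int u_{k+1}^2p_{t_{k+1}}-\int u_k^2p_{t_k}&\le-V_k+C(\alpha_k+\beta_k+\epsilon_k)(\sqrt{V_k}+\eta^2)+2\epsilon_k^2\\
&\le-\tfrac12V_k+C(\alpha_k^2+\beta_k^2+\epsilon_k^2+\eta^4).
\end{align*}
The integrals on the left lie in $[0,1]$. Summing, and using \eqref{eq:budget}, Proposition \ref{prop:step}(b) and Theorem \ref{thm:second}(a), we get
\begin{align}
\E\sum\big(V_k+d_k^2+\J_k\big)\lesssim1. \label{eq:first}
\end{align}

\emph{Step 2: second differences.} Use the smooth part $\phi$ of $u_k$ as a competitor in the definition \eqref{eq:J} of $\J_{k+1}$. By Lemma \ref{lem:weight}(b) and $h_{k+1}\le(1+\eta)h_k$,
\begin{align*}
\J_{k+1}\le(1+C\kappa)\big(\|\wh Q_{\ell_k}u_k-\phi\|^2+Ah_k\|\nabla\phi\|^2\big),
\end{align*}
with norms in $L^2(\omega_{t_k})$. By Young's inequality,
\begin{align*}
\|\wh Q_au_k-\phi\|^2\le\Big(1+\frac1{12A}\Big)\|\G_au_k-\phi\|^2+(1+12A)\|\wh Q_au_k-\G_au_k\|^2 .
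\end{align*}
Parts (a) and (c) of Theorem \ref{thm:second} and Proposition \ref{prop:step}(d) now give
\begin{align}
\E_k\J_{k+1}\le\J_k-\frac{Z_k^2}{12A}+C\big(\kappa d_k^2+\epsilon_k^2+\eta^4\big). \label{eq:rec}
\end{align}
Let $W_k=\min\{k,1/\kappa\}$. Multiply \eqref{eq:rec} by $W_{k+1}$, use $W_{k+1}\J_k\le W_k\J_k+\J_k$, and sum. Since $W_0=0$, \eqref{eq:budget} and \eqref{eq:first} give
\begin{align*}
\E\sum W_{k+1}Z_k^2\lesssim\E\sum\Big(\J_k+d_k^2+\frac{\epsilon_k^2+\eta^4}\kappa\Big)\lesssim1+\frac{\es^2}\kappa .
\end{align*}
On the other hand, \eqref{eq:budget} gives
\begin{align*}
\E\sum\frac{\alpha_k^2}{W_{k+1}}\lesssim\kappa^2\sum_{1\le j\le1/\kappa}\frac1j+\kappa\,\E\sum\alpha_k^2\lesssim\kappa^2(L+\Lambda).
\end{align*}
By Cauchy--Schwarz and \eqref{eq:small},
\begin{align}
\E\sum\alpha_kZ_k\lesssim\kappa\sqrt{\Lambda+L}+\es. \label{eq:secondsum}
\end{align}

\emph{Step 3: the error.} Telescope $\mathrm{Err}$, and apply Proposition \ref{prop:step}(a), (c) and Theorem \ref{thm:second}(b):
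\begin{align*}
\mathrm{Err}\lesssim\E\sum\Big(\alpha_kZ_k+(\sqrt\kappa\,\alpha_k+\beta_k)\,d_k+(\alpha_k+\beta_k)\,\eta^2+\epsilon_k\sqrt{V_k}+\epsilon_k^2\Big).
\end{align*}
The first term is bounded by \eqref{eq:secondsum}. By Cauchy--Schwarz, \eqref{eq:budget} and \eqref{eq:first}, the other four are at most constant multiples of $\kappa\sqrt\Lambda$, $\eta$, $\es$ and $\es^2$. Hence $\mathrm{Err}\lesssim\kappa\sqrt{\Lambda+L}+\es$. Taking the supremum over $f$ in \eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $K=0$ and $j=2$, \eqref{eq:reverse} gives $|\nabla P_tf|\le2/\sqrt t$ whenever $0\le f\le1$. So $P_{16D^2}$ at least halves the oscillation of every bounded function. With $T=16D^2\lceil\log_2(1/\varepsilon)\rceil$ we get $\TV(p_T,\pi)\le\varepsilon$ and $\Lambda\lesssim\Lambda_*$.

Take $\eta=c\,\varepsilon/((n+\Lambda_*)\Lambda_*)$ with $c<1/e$. Then $L\lesssim\Lambda_*\log(1/c)$, so $\kappa(\Lambda+L)\lesssim c\log^2(1/c)\,\varepsilon$. For a small universal $c$, condition \eqref{eq:small} holds and the last term in Theorem \ref{thm:main} is at most $\varepsilon$.
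\end{proof}

\subsection{Previous Guarantees for Riemannian Diffusion Models}\label{sec:prev}

\citet{xu2026} analyze (Step) on a uniform grid of mesh $h$, with a restart from $\pi$ whenever a step is longer than $h^{1/4}$. We restate their result for comparison.

\begin{proposition}[\citealp{xu2026}, Theorem 1]\label{prop:prev}
Let $K_0\ge1$ bound the diameter, the inverse injectivity radius, and the norms of the curvature tensor and its first two covariant derivatives. Suppose that $|\wh s_t|\le\mathrm{poly}(n,K_0)(|s_t|+1/t)$ everywhere at the grid times. Let $\lambda_1$ be the spectral gap of $-\Delta$. If $T\ge C\lambda_1^{-1}(n\log(K_0n)+K_0+\log(N/\varepsilon))$, then
\begin{align*}
\TV\big(\mathrm{Law}(Y_0),p_\delta\big)\le\varepsilon+C\es+\sqrt{hT}\;\mathrm{poly}(n,K_0,1/\delta).
\end{align*}
\end{proposition}

\begin{remark}
Proposition \ref{prop:prev} requires $T^2\,\mathrm{poly}(n,K_0,1/\delta)/\varepsilon^2$ steps. For the same horizon, Theorem \ref{thm:main} requires $\widetilde O(n(1+KT)^2/\varepsilon)$ steps, with $1/\delta$ only inside logarithms. It also drops the assumptions on the injectivity radius, the full curvature tensor and the pointwise size of $\wh s$. Two qualifications apply. First, our grid is random, and the proof does not cover a prescribed deterministic grid. Second, when $K>0$ the product $KT$ may itself grow with $n$, so the step count is nearly linear in $n$ only when $KT$ is polylogarithmic.
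\end{remark}

\section{Conclusion}

We proved that the geodesic sampler of Riemannian diffusion models, run on a random time grid, converges at first order in total variation for arbitrary data under a lower Ricci bound alone. In nonnegative Ricci curvature it needs $\widetilde O(n/\varepsilon)$ score evaluations and exponential maps, as in Euclidean space. The argument splits each step into averages along geodesics, so the heat kernel is never approximated. We do not know whether the randomness of the grid is necessary, or whether the factor $n$ can be reduced.

\begin{thebibliography}{99}\small

\bibitem[Bakry et~al.(2014)]{bgl2014} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Bally and Talay(1996)]{bally1996} V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations I. \emph{Probab. Theory Related Fields}, 104, 1996.

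\bibitem[Benton et~al.(2024)]{benton2024} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem[Bharath et~al.(2025)]{bharath2025} K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. \emph{JMLR}, 26, 2025.

\bibitem[Bou-Rabee and Sanz-Serna(2017)]{bourabee2017} N. Bou-Rabee and J. M. Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 27, 2017.

\bibitem[Chen et~al.(2023)]{chen2023} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.

\bibitem[Chen et~al.(2026)]{chen2026} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. Preprint, 2026.

\bibitem[Cheng et~al.(2022)]{cheng2022} X. Cheng, J. Zhang and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022.

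\bibitem[Colding(1996)]{colding1996} T. H. Colding. Shape of manifolds with positive Ricci curvature. \emph{Invent. Math.}, 124, 1996.

\bibitem[De~Bortoli et~al.(2022)]{debortoli2022} V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh and A. Doucet. Riemannian score-based generative modelling. \emph{NeurIPS}, 2022.

\bibitem[Dolbeault et~al.(2015)]{dolbeault2015} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem[Goyal and Shetty(2019)]{goyal2019} N. Goyal and A. Shetty. Sampling and optimization on convex sets in Riemannian manifolds of non-negative curvature. \emph{COLT}, 2019.

\bibitem[Greene and Wu(1973)]{greene1973} R. E. Greene and H. Wu. On the subharmonicity and plurisubharmonicity of geodesically convex functions. \emph{Indiana Univ. Math. J.}, 22, 1973.

\bibitem[Guan et~al.(2026)]{guan2026} Y. Guan, K. Balasubramanian and S. Ma. Total variation rates for Riemannian flow matching. arXiv:2602.05174, 2026.

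\bibitem[Huang et~al.(2022)]{huang2022} C.-W. Huang, M. Aghajohari, A. J. Bose, P. Panangaden and A. Courville. Riemannian diffusion models. \emph{NeurIPS}, 2022.

\bibitem[Jiang(2026)]{jiang2026} M. Jiang. Mixing of geodesic walk Metropolis on Riemannian manifolds. arXiv:2612.42045, 2026.

\bibitem[Li and Yan(2025)]{liyan2025} G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. \emph{ICLR}, 2025.

\bibitem[Li and Yau(1986)]{liyau1986} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.

\bibitem[Luskin and Rannacher(1982)]{luskin1982} M. Luskin and R. Rannacher. On the smoothing property of the Galerkin method for parabolic equations. \emph{SIAM J. Numer. Anal.}, 19, 1982.

\bibitem[Mangoubi and Smith(2018)]{mangoubi2018} O. Mangoubi and A. Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. \emph{Ann. Appl. Probab.}, 28, 2018.

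\bibitem[Wang et~al.(2021)]{wang2021} T. Wang, Y. Huang and D. Li. From the Greene--Wu convolution to gradient estimation over Riemannian manifolds. arXiv:2108.07406, 2021.

\bibitem[Xu et~al.(2026)]{xu2026} X. Xu, Z. Zhang, Y. Nakahira, G. Qu and Y. Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499, 2026.

\end{thebibliography}

\end{document}
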